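# How Much Trust Does Consensus Need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Best-response play in a consensus game can get stuck far from the optimum. Balcan, Blum and Mansour showed that it escapes quickly on any graph if each mover follows a proposed optimal coloring with constant probability $\beta>1/2$, and that on lines and grids any constant $\beta>0$ will do. We ask how the necessary trust $\beta$ depends on the graph. Our graphs are unweighted and undirected, and players move in uniformly random order and keep their color on ties. For graphs whose subgraphs all have average degree at most $D$, we show that the worst-case threshold for polynomial-time convergence to the proposal is $\frac12-(\frac12+o(1))\sqrt{\ln D/D}$ as $D\to\infty$. On arbitrary $n$-vertex graphs, $\beta=1/2$ already gives convergence in $O(n\log n)$ steps, and the worst-case expected time is polynomial exactly when $\beta\ge\frac12-O(\sqrt{\log n/n})$. On graphs that exclude a fixed minor, whatever their degrees, every constant $\beta>0$ gives convergence in $O(n\log n)$ steps.

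## 1 Introduction

In a consensus game the players are the vertices of a graph. Each picks red or blue and pays one unit for every neighbor of the other color. The optimum costs nothing, but equilibria can be very expensive, so best-response dynamics alone offer no useful guarantee.

Balcan, Blum and Mansour [5] proposed a mild intervention. Someone announces a good solution, say "all blue", and each player, on its turn, decides afresh whether to follow the announcement or to best-respond. If it follows with probability at least a constant $\beta>1/2$, then play on any graph becomes optimal in $O(n\log^2 n)$ steps. For constant $\beta<1/2$, some dense graphs need exponential time. On lines and grids, every constant $\beta>0$ gives polynomial time.

We call $\beta$ the *trust*. The results above assign trust $1/2$ to one family of networks and trust $0$ to another, which raises the question of what determines this number. How much trust does sparsity save? Which sparse networks are hardest to lead? Is it the geometry of the grid that makes it easy, or its small degrees?

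There are two obstacles. First, the colors of a player's neighbors are correlated. The analysis in [5] allows arbitrary correlations, and for that reason makes no progress at $\beta=1/2$. Second, the argument for grids uses small sets that stay blue forever once they are blue. Even planar graphs need not have such sets: in a wheel, each one contains at least half of the rim.

### 1.1 Our Results

Throughout, graphs are unweighted and undirected, the proposal is "all blue", movers are chosen uniformly at random, and best response keeps the current color on a tie. The *trust threshold* $\beta^*(\mathcal G)$ of a graph class $\mathcal G$ is the infimum of the constants $\beta$ for which play reaches the proposal in expected polynomial time, on all graphs of $\mathcal G$ and from all initial states.

Our main result determines how much trust sparsity saves. Let $\mathcal G_D$ be the class of graphs all of whose subgraphs have average degree at most $D$. Then
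$$\beta^*(\mathcal G_D)=\frac12-\Big(\frac12+o(1)\Big)\sqrt{\frac{\ln D}{D}}\qquad(D\to\infty).$$
More precisely, let $\beta=\frac12-\alpha\sqrt{\ln D/D}$, with $\alpha$ fixed and $D$ large. If $\alpha<1/2$, every graph in $\mathcal G_D$ converges in $O(\sqrt D\,n\log n)$ steps (Theorem 5). If $\alpha>1/2$, good $D$-regular expanders need time exponential in $n$ (Theorem 6). To this order, then, no use of hubs, clustering or short cycles makes a network harder to lead than an expander.

For unrestricted graphs we resolve the critical case left between the two results of [5]. At $\beta=1/2$ the worst-case time is $\Theta(n\log n)$. At $\beta=\frac12-\varepsilon$ with $0\le\varepsilon\le1/4$, it is $e^{\Theta(\varepsilon^2n)}$ up to a factor $O(n\log n)$ (Theorem 4).

Finally, every class that excludes a fixed minor has trust threshold $0$, with no assumption on degrees. For every constant $\beta>0$, play reaches the exact optimum in $O(n\log n)$ steps (Theorem 11). This order is best possible, since every player may have to move. Our constant is a very rapidly growing function of $1/\beta$. Some rapid growth is unavoidable: planar graphs can need $n\,e^{\Omega(\beta^{-1/3})}$ steps (Theorem 12).

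### 1.2 Related Work

**Biased majority dynamics:** Anagnostopoulos et al. [1] study the same process with ties broken by a fair coin. For constant $\beta<1/2$ they prove a lower bound exponential in the minimum degree, and the lower bound in Theorem 4 is a version of theirs. They note an $O(n\log n)$ bound for $\beta\ge1/2$ when the minimum degree is $\Omega(\log n)$. For every constant $\beta>0$ they obtain $O(n\log n)$ on cycles and polynomial time on trees of degree $O(\log n)$. Lesfari, Giroire and Pérennes [16] show that the time can be exponential at bounded degree when $\beta$ is small, but is always polynomial on cubic graphs. Our results in Section 3 also hold under the tie rule of [1].

Cruciani et al. [7] find the critical bias for a synchronous process on graphs of minimum degree $\omega(\log n)$, in which each player samples $k$ new neighbors per round. Their critical bias tends to $1/2$ with $k$. Resampling from large neighborhoods permits a mean-field analysis, which is not available on an arbitrary sparse graph.

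**Diffusion of innovations:** When one color has a payoff advantage, noisy best response spreads it quickly on rings, close-knit graphs and low-dimensional networks [11, 18, 21]. There are also bounds that do not depend on the topology, given enough noise and advantage [2, 15]. In our setting the colors have equal payoffs, and the goal is exact consensus.

**Advertising:** In public service advertising [6], a random set of players commits to the proposal for a whole phase. Here nobody commits. A hub that tries the proposal may abandon it on its next move and undo the progress of all its neighbors. This is the main difficulty in Section 4.

**Techniques:** We follow [5] in fixing the order of moves and tracking marginal probabilities. The change of measure in Theorem 4 is the one familiar from bandit lower bounds [4]. Spectral expansion was applied to majority dynamics in [20]. Bounding the number of color changes by the size of a cut is classical [13, 19]. The graph decompositions we use are from [8, 9, 10].

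## 2 A Formal Framework

### 2.1 Notation and Definitions

Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices. A state is a vector $x\in\{0,1\}^V$, where $1$ means red and $0$ means blue. The proposal is $x=0$.

Let $N^*(v)$ be the set of neighbors of $v$, together with $v$ itself if its degree is even. Then $d_v=|N^*(v)|$ is odd, and $u\in N^*(v)$ if and only if $v\in N^*(u)$. The best response $m_v(x)$ of $v$ is the majority of $x$ on $N^*(v)$. Thus a player switches only for a strict gain, as in [5, Theorem 8].

"With high probability" means with probability $1-O(n^{-2})$.

### 2.2 The Model

At each step a uniformly random player moves. We call the sequence of movers the *schedule*. In the *basic process* $(X_t)$ with trust $\beta$, the mover $v$ tosses a fresh coin $Z$ with $\Pr[Z=1]=q:=1-\beta$ and takes the color $Z\cdot m_v(X_t)$. So $Z=0$ means that it follows the proposal.

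Let $T$ be the time at which the basic process, started from all red, becomes all blue. Let $A_t$ be the set of players who have moved by time $t$ and whose latest coin was $0$. Given the schedule, players belong to $A_t$ independently, each with probability at most $\beta$.

The two learning models of [5] let players choose their probabilities. In the *Learn-then-Decide* model these are at least $\beta$ throughout an exploration phase. In the *Smoothly Adaptive* model they change slowly, and are called $(t,\beta)$-good if they exceed $\beta$ for $t$ steps. The next lemma transfers our high-probability bounds to both models, provided that exploration, or goodness, lasts for the stated number of steps.

**Lemma 1** *Suppose that in each of the first $t$ steps the mover follows the proposal with conditional probability at least $\beta$. Then, from any initial state, play is all blue from time $t$ on with probability at least $\Pr[T\le t]$.*

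**Proof:** Run play and the basic process on the same schedule. Couple the coins so that play follows the proposal whenever the basic process does. Each $m_v$ is monotone, so the state of play stays below $X_t$. Neither kind of move leaves the all-blue state. ∎

From now on we study only the basic process. Let $T_0$ be the first time by which every player has moved. Then $\mathbb E T_0=\Theta(n\log n)$, and $T_0=O(n\log n)$ with high probability. At time $T_0$ the state is below the vector of latest coins. So from then on the process is dominated by a basic process with *random start*, in which the players are initially red independently with probability $q$.

For a function $f$ on states, write
$$\mathcal Lf(x)=n\,\mathbb E[f(X_{t+1})-f(X_t)\mid X_t=x].$$
This is the sum over all players $v$ of the expected change in $f$ when $v$ moves.

## 3 General and Sparse Graphs

In this section $\beta=\frac12-\varepsilon$ and $q=\frac12+\varepsilon$.

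**Overview of the Results and Analysis:** If every member of $N^*(v)$ is red with probability at most $p$, then Markov's inequality bounds the probability of a red majority by $2p$. Equality requires that no red be wasted: the neighborhood must be either barely red or entirely blue.

The dynamics cannot be this efficient, because each neighbor's best response is determined before its coin is tossed. A neighborhood that starts to collect red players sometimes has bad luck and falls short. We show that this wastes a fraction of at least roughly $e^{-2\varepsilon^2d_v}$. Red dies out when the waste exceeds the surplus $2\varepsilon$, and for $d_v=D$ the two balance at $\varepsilon\approx\frac12\sqrt{\ln D/D}$. A spectral argument then deals with players of degree larger than $D$.

### 3.1 The Main Arguments

We start with the inequality behind both upper bounds.

**Lemma 2** *For every $\eta\in(0,1]$ there is $c_\eta\in(0,1/2]$ with the following property. Let $d$ be odd and $0\le\varepsilon\le c_\eta$. Let $Y_i,Z_i$, $1\le i\le d$, be $\{0,1\}$-valued, and let $(\mathcal F_i)$ be a filtration. Suppose that $Y_i$ is $\mathcal F_{i-1}$-measurable, and that $Z_i$ is $\mathcal F_i$-measurable, is independent of $\mathcal F_{i-1}$, and has mean $q$. Then $S=\sum_iY_iZ_i$ satisfies*
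$$\Pr[S>d/2]\le\Big(1-c_\eta e^{-(2+\eta)\varepsilon^2d}\Big)\frac{2\,\mathbb ES}{d}.$$

**Proof:** Let $P=\Pr[S>d/2]$. Since $d$ is odd, $P\le2\,\mathbb ES/(d+1)$. By taking $c_\eta$ small we may therefore assume that $d$ is large and $\varepsilon$ is small in terms of $\eta$. We may also assume $\mathbb ES<dP$, since otherwise the claim holds with factor $1/2$.

Fix $\theta\in(0,1/4)$ such that
$$\frac{2(1+\theta)}{(1-4\theta^2)(1-2\theta)}\le2+\eta.$$
Let $k=\lceil\theta d\rceil$, so that $\sqrt d\le k<d/2$. Let $\tau$ be the first $i$ with $\sum_{j\le i}Y_jZ_j=k$, and put $\tau=\infty$ if there is none. Then $\Pr[\tau\le d]\ge P$.

We first show that the sum often reaches $k$ without much luck. The process $M_i=\sum_{j\le i}Y_j(Z_j-q)$ is a martingale, and
$$\mathbb EM_{\min(\tau,d)}^2\le q(1-q)\sum_j\mathbb EY_j=(1-q)\,\mathbb ES\le dP/2.$$
By Chebyshev's inequality, the event $\mathcal E=\{\tau\le d,\ M_\tau<\sqrt d\}$ has probability at least $P/2$.

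On $\mathcal E$ we have $k-q\tau\le M_\tau<\sqrt d$. So the number $d-\tau$ of remaining coins is at most
$$m=\big\lfloor d-(k-\sqrt d)/q\big\rfloor.$$
Note that $(1-2\theta)d\le m\le d$ and $qm-\varepsilon d-\sqrt d\le d/2-k$. If at most $d/2-k$ of the remaining coins equal $1$, then $k\le S\le d/2$, whatever the $Y_i$ are. Hence
$$\Pr[k\le S\le d/2]\ge\frac P2\,\pi,\qquad\text{where }\ \pi=\Pr\big[\mathrm{Bin}(m,q)\le qm-\varepsilon d-\sqrt d\,\big].$$

To bound $\pi$, consider the integers $j$ with $\varepsilon d+\sqrt d\le qm-j\le\varepsilon d+3\sqrt d$. There are at least $\sqrt d$ of them. For each one, both $j/m$ and $q$ lie within $\theta$ of $1/2$. By (B1) in Appendix B,
$$\pi\ge\frac1{\sqrt2}\exp\Big(-\frac{2(\varepsilon\sqrt d+3)^2}{(1-4\theta^2)(1-2\theta)}\Big)\ge c'e^{-(2+\eta)\varepsilon^2d},$$
where $c'>0$ depends only on $\eta$. The last step uses $(\varepsilon\sqrt d+3)^2\le(1+\theta)\varepsilon^2d+9(1+1/\theta)$.

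Finally,
$$\mathbb ES\ge\frac d2P+k\,\frac P2\,\pi\ge\frac d2P\,(1+\theta\pi).$$
Since $1/(1+\theta\pi)\le1-\theta\pi/2$, the lemma follows. ∎

The next lemma applies this inequality to the dynamics.

**Lemma 3** *Let $0\le\varepsilon\le c_\eta$. In the process with random start, let $p_v(t)$ be the probability that $v$ is red at time $t$. Then*
$$\Pr[m_v(X_t)=1]\le\Big(1-c_\eta e^{-(2+\eta)\varepsilon^2d_v}\Big)\frac2{d_v}\sum_{u\in N^*(v)}p_u(t),$$
$$p_v(t+1)=\Big(1-\frac1n\Big)p_v(t)+\frac qn\Pr[m_v(X_t)=1].$$

**Proof:** The second formula is immediate from the definition of the process.

For the first, regard the initial colors as the result of $n$ preliminary moves, one per player, in which the best response is declared to be red. Condition on the schedule, and order $N^*(v)$ by the time of each member's latest move. For the $i$th of these moves, let $Y_i$ be the best response, let $Z_i$ be the coin, and let $\mathcal F_{i-1}$ be generated by all earlier coins of all players. Let $\mathcal F_{d_v}$ be generated by all coins.

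The $i$th member has color $Y_iZ_i$ at time $t$, so Lemma 2 applies. Its conclusion is linear and can be averaged over the schedule. ∎

We can now treat arbitrary graphs.

**Theorem 4** *For $\beta=1/2$ and every graph, $T=O(n\log n)$ with high probability. Moreover, there are absolute constants $c,C>0$ such that for $0\le\varepsilon\le1/4$,*
$$c\,\big(n\log n+e^{2\varepsilon^2n}\big)\ \le\ \max_G\ \mathbb ET\ \le\ C\,n\log n\cdot e^{C\varepsilon^2n},$$
*where the maximum is over $n$-vertex graphs.*

**Proof:** First let $\varepsilon=0$, and let $\gamma$ be the constant $c_\eta$ for $\eta=1$. With random start, Lemma 3 gives
$$\max_vp_v(t)\le(1-\gamma/n)^t,\qquad\max_v\Pr[m_v(X_t)=1]\le2(1-\gamma/n)^t.\tag{1}$$
So at time $t_1=\lceil3n\ln n/\gamma\rceil$ the state is all blue with probability at least $1-n^{-2}$. Adding $T_0$ proves the first claim.

For general $\varepsilon$, let $\mathbb P_\varepsilon$ be the joint law of the movers and states up to time $t_1$, with random start. Under $\mathbb P_0$ and $\mathbb P_\varepsilon$, a mover whose best response is blue behaves identically. Each other move, and each initial color, contributes
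$$\mathrm{kl}\big(\tfrac12\,\big\|\,\tfrac12+\varepsilon\big)=-\tfrac12\ln(1-4\varepsilon^2)\le3\varepsilon^2$$
to the relative entropy. By (1), the expected number of moves with a red best response under $\mathbb P_0$ is at most $2n/\gamma$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\varepsilon)\le3\varepsilon^2n(1+2/\gamma).$$
Since $\mathbb P_0[X_{t_1}=0]\ge1/2$, (B2) yields $\mathbb P_\varepsilon[X_{t_1}=0]\ge\frac14e^{-6(1+2/\gamma)\varepsilon^2n}$.

Now divide time into attempts. Each attempt waits until everyone has moved and then runs for $t_1$ more steps. From any state, an attempt has expected length $O(n\log n)$ and ends all blue with at least the probability just computed. This proves the upper bound.

For the lower bound, $T\ge T_0$ on every graph. On the complete graph, as long as $|A_t|<(n-1)/2$, all best responses are red and the blue set equals $A_t$. Hoeffding's inequality gives $\Pr[|A_t|\ge(n-1)/2]\le2e^{-2\varepsilon^2n}$. Hence $\Pr[T\le t]\le2te^{-2\varepsilon^2n}$, and $\mathbb ET\ge e^{2\varepsilon^2n}/8$. ∎

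A graph in $\mathcal G_D$ may have players of enormous degree, for whom Lemma 3 gains almost nothing. However, such players cannot be densely connected to one another. We use this to share the gain at the other players with them.

**Theorem 5** *Fix $0\le\alpha<1/2$. For all sufficiently large integers $D$, if $G\in\mathcal G_D$ and $\beta\ge\frac12-\alpha\sqrt{\ln D/D}$, then $T=O(\sqrt D\,n\log n)$ with high probability and in expectation. The constants depend only on $\alpha$.*

**Proof:** By Lemma 1 we may take $\varepsilon=\alpha\sqrt{\ln D/D}$. Choose $\eta\in(0,1/2)$ with $(2+\eta)\alpha^2/(1-\eta)<1/2$, and set
$$D'=\frac{D+3}{1-\eta},\qquad\gamma=\min(c_\eta,\eta)\,e^{-(2+\eta)\varepsilon^2D'}.$$
Then $\gamma=\Omega(D^{-\kappa})$ for some $\kappa<1/2$. So for large $D$ we have $\varepsilon\le\eta\gamma/16$, and in particular $\varepsilon\le c_\eta$.

Call $v$ *light* if $d_v\le D'$ and *heavy* otherwise. Put $a_v=(1+2\varepsilon)(1-\gamma)$ for light $v$ and $a_v=1+2\varepsilon$ for heavy $v$. With random start, Lemma 3 gives the coordinatewise inequality
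$$p(t+1)\le\Big(1-\frac1n\Big)p(t)+\frac1nRp(t),\qquad\text{where }\ (Rz)_v=\frac{a_v}{d_v}\sum_{u\in N^*(v)}z_u.\tag{2}$$
The nonnegative matrix $R$ is self-adjoint for the inner product $\langle y,z\rangle=\sum_v(d_v/a_v)y_vz_v$. We bound its norm.

By (B3), $G$ has an orientation with out-degrees at most $\lceil D/2\rceil$. Let $o_v$ be the out-degree of $v$, plus one if $v\in N^*(v)$. Thus $2o_v\le D+3$. Put $s=\gamma/2$. For each edge directed from $u$ to $v$, use
$$2z_uz_v\le(1+s)z_u^2+\frac{z_v^2}{1+s}.$$
Summing gives
$$\langle z,Rz\rangle\le\sum_vw_vz_v^2,\qquad\text{where }\ w_v=(1+s)o_v+\frac{d_v-o_v}{1+s}.$$

For light $v$ we have $w_v\le(1+s)d_v$, so $a_vw_v/d_v\le(1+2\varepsilon)(1-\gamma/2)$. For heavy $v$ we have $2o_v\le(1-\eta)d_v$. Since $s\le\eta/2$,
$$\frac{w_v}{d_v}\le\frac1{1+s}+\frac{2s\,o_v}{d_v}\le1-s+s^2+s(1-\eta)\le1-\frac{\eta\gamma}4.$$
In both cases
$$\frac{a_vw_v}{d_v}\le(1+2\varepsilon)\Big(1-\frac{\eta\gamma}4\Big)\le1-\frac{\eta\gamma}8.$$
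As $R$ is nonnegative and self-adjoint, it follows that $\|R\|\le1-\eta\gamma/8$.

The weights $d_v/a_v$ lie in $[1/2,2n]$, so (2) implies
$$\sum_vp_v(t)\le2n^{3/2}e^{-\eta\gamma t/(8n)}.$$
Since $1/\gamma=O(\sqrt D)$, adding $T_0$ gives the high-probability bound. It holds from every initial state, so restarting gives the bound in expectation. ∎

### 3.2 A Matching Lower Bound

Call a $D$-regular graph a *good expander* if all its adjacency eigenvalues except the largest have absolute value at most $3\sqrt D$. By Friedman's theorem [12], good expanders exist for every fixed $D\ge3$ and all large even $n$.

**Theorem 6** *Fix $\alpha>1/2$. For every sufficiently large $D$ there is $c>0$ such that the following holds on every sufficiently large good $D$-regular expander. If $\beta\le\frac12-\alpha\sqrt{\ln D/D}$, then with probability at least $1-e^{-cn}$ the basic process started from all red has at least $n/3$ red players at all times up to $e^{cn}$.*

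**Proof:** Choose $\alpha'\in(1/2,\alpha)$, and put
$$\delta=(\alpha-\alpha')\sqrt{\ln D/D},\qquad\mu=D^{-2\alpha'^2}.$$
Since $2\alpha'^2>1/2$, for large $D$ we have $8\mu\le\min(\delta/2,1/6)$ and $\delta^2D\ge288$.

Call a player *exposed* at time $t$ if it has at least $(\frac12-\delta)D$ neighbors in $A_t$. Given the schedule, Hoeffding's inequality shows that each player is exposed with probability at most $\mu$. Changing one player's membership in $A_t$ changes the number of exposed players by at most $D$. So by (B4), except with probability $e^{-\Omega(n)}$,
$$\text{at most }2\mu n\text{ players are exposed at time }t,\quad\text{and}\quad|A_t|\le n/2.\tag{3}$$
Here and below the implied constants depend on $D$ and $\alpha$.

Let $U_t$ be the set of blue players outside $A_t$, and suppose that $|U_t|\le8\mu n$. Write $e(v,U_t)$ for the number of neighbors of $v$ in $U_t$. The eigenvalue bound gives
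$$\sum_v\Big(e(v,U_t)-\frac{D|U_t|}n\Big)^2\le9D|U_t|.$$
Since $D|U_t|/n\le\delta D/2$, at most $36|U_t|/(\delta^2D)\le\mu n$ players have $e(v,U_t)\ge\delta D$. A player whose best response is blue has at least $D/2$ blue neighbors, so it is either exposed or one of these. Under (3), at most $3\mu n$ players therefore have a blue best response.

A player joins $U_t$ only through a blue best response. A member whose best response is red leaves $U_t$ whenever it moves. So while (3) holds and $7\mu n\le|U_t|\le8\mu n$, the size of $U_t$ rises by one with probability at most $3\mu$ and falls by one with probability at least $4\mu$. Under these conditions $(4/3)^{|U_t|}$ is a supermartingale.

Consider a time at which $|U_t|=\lceil7\mu n\rceil$. By optional stopping, the probability that the size passes $8\mu n$ before it drops below $7\mu n$ or (3) fails is at most $(3/4)^{\mu n-1}$. Recall that $U_0=\emptyset$, and take a union bound over all times up to $e^{cn}$, with $c$ small. With probability at least $1-e^{-cn}$, both (3) and $|U_t|\le8\mu n$ hold throughout. Then at most $n/2+n/6$ players are blue at any of these times. ∎

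For constant $\beta>0$ this slow phase is also costly. Once everyone has moved, about $\beta n$ players lie in $A_t$. Both colors then have linear size, and expansion forces cost $\Omega(n)$.

Theorems 5 and 6 together give our main result.

**Corollary 7** *As $D\to\infty$, both $\mathcal G_D$ and the class of graphs of maximum degree at most $D$ have trust threshold $\frac12-(\frac12+o(1))\sqrt{\ln D/D}$.*

**Variations:** The results of this section also hold if non-isolated players break ties by a fair coin, as in [1]. For a player of even degree, that rule amounts to ignoring one random neighbor and taking the majority of the rest. Condition on these choices along with the schedule, apply Lemma 2, and average. This gives Lemma 3 with $N^*(v)$ equal to the ordinary neighborhood of each non-isolated $v$, and the upper bounds follow as before. The lower bounds do not use the tie rule.

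## 4 Planar and Minor-Free Graphs

We now turn to graphs on which any constant trust suffices. In this section it matters that players keep their color on ties.

The *height* of a rooted forest is the largest number of vertices on a path from a root to a leaf. A graph has *treedepth* at most $h$ if there is a rooted forest of height at most $h$ on its vertices such that every edge joins a vertex to one of its ancestors. Such a graph has at most $h-1$ edges per vertex, and its subgraphs also have treedepth at most $h$. Its degrees can be arbitrarily large.

**Definition 1** *A graph $G$ is $h$-shallow if, for every $W\subseteq V$, one can delete at most $|W|/8$ edges from $G[W]$ and obtain a graph of treedepth at most $h$.*

**Fact 8** *For every graph $H$ there is an $h$ such that all $H$-minor-free graphs are $h$-shallow. The same holds for every bounded-degree class in which $k$-vertex induced subgraphs have balanced separators of size $O(k^{1-\xi})$, for a fixed $\xi>0$.*

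**Proof:** These classes are *fractionally treedepth-fragile*. That is, for every integer $a\ge1$ there is $r(a)$ such that each $G[W]$ has a random vertex set that contains every vertex with probability at most $1/a$ and whose removal leaves treedepth at most $r(a)$. For minor-free graphs this follows from the partition theorem of [8], which gives the same statement for treewidth, and from [10, Theorem 28], which covers graphs of bounded treewidth. For planar graphs see also [10, Corollary 32]. For the bounded-degree classes see [9] and [10, Theorem 12].

With $a=4$, each edge survives with probability at least $1/2$, so $G[W]$ has at most $2r(4)|W|$ edges. With $a=32r(4)$, the random set therefore touches at most $|W|/8$ edges in expectation. Fix such a set and delete the edges it touches. ∎

The proof of fast convergence has two parts. We first arrange the players in $O(\log n)$ layers, so that no layer needs help from later ones. We then build, within each layer, a potential function that decreases in expectation even though hubs keep relapsing.

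By a *form* we mean a function $\sum_uw_ux_u$ with all $w_u\ge0$. Its *mass* is $\sum_uw_u$.

**Lemma 9** *Let $G$ be $h$-shallow and let $\Lambda=18h$. Then $V$ can be partitioned into layers $V_1,\dots,V_L$, with $L\le1+\log_2n$, each carrying a rooted forest of height at most $h$, so that the following holds. Every player $v$ has a form $\ell_v$ of mass at most $\Lambda$, involving only earlier layers and strict ancestors and descendants of $v$, such that*
$$m_v(x)\le\ell_v(x)\quad\text{whenever }x_v=0.$$

**Proof:** Let $W$ be the set of players not yet placed. Choose a set $F$ of at most $|W|/8$ edges such that $G[W]-F$ has treedepth at most $h$. Then $G[W]$ has at most $h|W|$ edges. Put $\rho=1/(8h)$.

Start with $J=W$. For $v\in J$, call an edge $vu$ *hostile* if $vu\in F$ or $u\in W\setminus J$, and *friendly* otherwise. Let $o_v$ and $s_v$ count the hostile and friendly edges at $v$. As long as some $v\in J$ has $s_v+1\le(1+\rho)o_v$, remove it from $J$.

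The sum $\sum_{v\in J}o_v$ starts at $2|F|\le|W|/4$ and is never negative. Removing $v$ changes it by at most
$$s_v-o_v\le\rho\,o_v-1\le\rho\deg_{G[W]}(v)-1.$$
So at most $|W|/4+2\rho h|W|=|W|/2$ players are removed. Let the final $J$ be the next layer, with a forest witnessing that $G[J]-F$ has treedepth at most $h$. Each layer takes at least half of the remaining players, which bounds $L$.

For $v\in J$, every friendly edge leads to an earlier layer, an ancestor or a descendant. Also $s_v+1>(1+\rho)o_v$. If $v$ is blue and its best response is red, then at least $(s_v+o_v+1)/2$ of its neighbors are red. The number of red neighbors across friendly edges is then at least
$$\frac{s_v+1-o_v}2\ge\frac{s_v+1}{2(8h+1)}\ge\frac{s_v+1}\Lambda.$$
Let $\ell_v$ be $\Lambda/(s_v+1)$ times the sum of $x_u$ over all friendly edges $vu$. ∎

For a player $r$, let $\mathcal T_r$ be its subtree in the forest of its layer. Let $\mathrm{Out}(r)$ consist of the strict ancestors of $r$ and all players in earlier layers. The next lemma says that red decays in $\mathcal T_r$ at a constant rate, apart from a linear input from $\mathrm{Out}(r)$.

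**Lemma 10** *For each $k\le h$ there are $a,c\in(0,1]$ and $b\ge1$, depending only on $k$, $h$ and $\beta$, with the following property. If $\mathcal T_r$ has height at most $k$, then for every $u\in\mathcal T_r$ there are a $[0,1]$-valued function $f_u$ of the colors in $\mathcal T_r$ and a form $g_u$ on $\mathrm{Out}(r)$ of mass at most $b$ such that*
$$f_u\ge a\,x_u\qquad\text{and}\qquad\mathcal Lf_u\le-c\,f_u+g_u.$$

**Proof:** We use induction on $k$. For $k=0$ there is nothing to prove, and we take $a=b=c=1$.

Let $a,b,c$ be the constants for $k-1$. Applying the hypothesis to the children of $r$ gives, for each strict descendant $u$ of $r$, a function $f_u\ge ax_u$ that does not depend on $x_r$ and satisfies
$$\mathcal Lf_u\le-cf_u+b\,x_r+g'_u.\tag{4}$$
Here $g'_u$ is a form on $\mathrm{Out}(r)$ of mass at most $b$.

Write $\ell_r=\sum_uw_ux_u+\ell'$, where the sum is over strict descendants and $\ell'$ is a form on $\mathrm{Out}(r)$. Define
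$$K=\frac2{ac},\qquad Q=K\sum_uw_uf_u,\qquad\varphi=1-(1-x_r)e^{-Q}.$$
Then $0\le Q\le K\Lambda$, $\ x_r\le\varphi\le1$, and $\ell_r\le cQ/2+\ell'$. We bound $\mathcal L\varphi$ in two cases.

*Suppose $r$ is red.* Then $\varphi=1$, and moves by other players do not change it. When $r$ moves, it turns blue with probability at least $\beta$, which lowers $\varphi$ by $e^{-Q}$. So $\mathcal L\varphi\le-\beta e^{-K\Lambda}\varphi$.

*Suppose $r$ is blue.* By concavity of $1-e^{-Q}$ in $Q$, moves by other players contribute at most $e^{-Q}\mathcal LQ$. A move by $r$ contributes at most $e^{-Q}\ell_r$, by Lemma 9. Using (4) with $x_r=0$, we get
$$\mathcal L\varphi\le e^{-Q}\Big(-cQ+\frac c2Q+g\Big),\qquad\text{where }\ g=K\sum_uw_ug'_u+\ell'.$$
In this case $\varphi=1-e^{-Q}\le Q$, so $\mathcal L\varphi\le-\frac c2e^{-K\Lambda}\varphi+g$.

Put $c'=\min(\beta,c/2)\,e^{-K\Lambda}$. In both cases $\mathcal L\varphi\le-c'\varphi+g$, and $g$ has mass at most $\Lambda(Kb+1)$. We use $\varphi$ as the function for $r$.

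For a strict descendant $u$ we use $(f_u+B\varphi)/(1+B)$, where $B=2b/c'$. Since $bx_r\le Bc'\varphi/2$, inequality (4) gives
$$\mathcal L(f_u+B\varphi)\le-\frac{c'}2(f_u+B\varphi)+g'_u+Bg.$$
So the lemma holds for $k$ with constants $a/(1+B)$, $\ \Lambda(Kb+1)$ and $c'/2$ in place of $a$, $b$ and $c$. ∎

**Theorem 11** *For every $h$ and every $\beta>0$ there is a constant $C$ such that, on every $h$-shallow graph, $T\le Cn\log n$ with high probability and in expectation. In particular, the classes in Fact 8, which include the planar graphs, have trust threshold $0$.*

**Proof:** Apply Lemma 10 with $k=h$ to the roots of all the forests. This gives every player $u$ a function $f_u$ and a form $g_u$ that involves only earlier layers.

Let $y_j(t)$ be the maximum of $\mathbb Ef_u(X_t)$ over $u\in V_1\cup\dots\cup V_j$, and let $y_0=0$. Since $x_u\le f_u/a$,
$$y_j(t+1)\le\Big(1-\frac cn\Big)y_j(t)+\frac b{an}\,y_{j-1}(t).$$
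Put $\Gamma=2b/(ac)\ge1$. Induction on $t$ gives $y_j(t)\le\Gamma^j\big(1-\frac c{2n}\big)^t$. Therefore
$$\Pr[T>t]\le\frac na\,\Gamma^{\,1+\log_2n}\,e^{-ct/(2n)}.$$
The factor before the exponential is polynomial in $n$, and both claims follow. ∎

## 5 Conclusions and Future Directions

We have measured how much trust is needed to lead a consensus game to a proposed optimum. Trust $1/2$ suffices on every graph. Bounding the average degree of all subgraphs by $D$ saves $(\frac12+o(1))\sqrt{\ln D/D}$ in the worst case, and excluding a minor brings the threshold to zero.

**Open questions and future directions.** Theorem 4 determines the exponent only up to a constant factor. Is the complete graph asymptotically the slowest, so that the exponent is $(2+o(1))\varepsilon^2n$ when $\sqrt{\log n/n}\ll\varepsilon\ll1$? Corollary 7 is asymptotic, and it would also be interesting to find the thresholds for small $D$.

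The constant we obtain in Theorem 11 is a tower of exponentials in $1/\beta$, of height $O(h)$. Appendix A shows that one exponential is needed, and we do not know whether more are. We have also not proved Theorem 11 for random tie-breaking.

## A A Lower Bound for Vanishing Trust

On grids, the argument of [5] gives a bound polynomial in both $n$ and $1/\beta$. No such bound holds for planar graphs.

**Theorem 12** *Suppose that $k=\lfloor(320\beta)^{-1/3}\rfloor\ge2$ and $n\ge k^2+1$. Then some $n$-vertex planar graph has $\Pr[T\le t]\le(1+t/n)\,e^{-k/40}$ for all $t$. In particular, trust $(\log n)^{-4}$ does not give polynomial-time convergence on all planar graphs.*

**Proof:** Take a cycle of length $k^2$, called the rim, and a hub adjacent to all of it. Add isolated vertices to reach $n$. Let $y=1$ if the hub is blue and $y=0$ otherwise. Let $z$ be the number of blue rim players and $I$ the number of maximal blue arcs. Put
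$$\lambda=\frac1{20k},\qquad\Phi=e^{\,y+I+\lambda z}.$$

We claim that $\mathcal L\Phi\le1$ whenever $I\le k$ and $z<k^2/2$. There are four kinds of move.

1. Following the proposal multiplies $\Phi$ by at most $e^{1+\lambda}<3$. These moves contribute at most $2\beta(k^2+1)\Phi\le\lambda\Phi/4$.

2. The hub's best response is red. If $y=1$, it contributes $-(1-\beta)(1-1/e)\Phi\le-\Phi/2$.

3. A rim player may turn blue by best response. If both of its rim neighbors are blue, two arcs merge and $\Phi$ falls. Otherwise it needs one blue rim neighbor and a blue hub. At most $2k$ players qualify, so these moves contribute at most $2k(e^\lambda-1)y\Phi\le y\Phi/5$.

4. A rim player may turn red by best response. It must be at the end of an arc, so $\Phi$ is multiplied by at most $e^{-\lambda}$. If $y=0$ and $z\ge1$, such a player exists, and these moves contribute at most $-\lambda\Phi/4$.

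So $\mathcal L\Phi\le0$ unless $y=z=0$. In that case $\Phi=1$ and $\mathcal L\Phi\le1$, which proves the claim.

Let $\sigma$ be the first time that $I>k$ or $z\ge k^2/2$. Then $\sigma\le T$ and $\Phi(X_\sigma)\ge e^{k/40}$. The claim gives $\mathbb E\,\Phi(X_{\min(t,\sigma)})\le1+t/n$, and Markov's inequality finishes the proof. ∎

## B Standard Tools

Write $\mathrm{kl}(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$.

**(B1)** For integers $0<j<m$, we have $\Pr[\mathrm{Bin}(m,q)=j]\ge(2m)^{-1/2}e^{-m\,\mathrm{kl}(j/m\|q)}$ [3, Lemma 4.7.1]. If $x$ and $q$ lie within $\theta<1/2$ of $1/2$, then Taylor's theorem gives $\mathrm{kl}(x\|q)\le2(x-q)^2/(1-4\theta^2)$.

**(B2)** For probability measures $\mathbb P,\mathbb Q$ and an event $\mathcal E$, the data-processing inequality gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P[\mathcal E]\ln(1/\mathbb Q[\mathcal E])-\ln2$.

**(B3)** Let $k$ be an integer. If every vertex set $W$ of a graph spans at most $k|W|$ edges, then the graph has an orientation with all out-degrees at most $k$ [14].

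**(B4)** Let $f$ be a function of $n$ independent variables, and suppose that changing one variable changes $f$ by at most $\Delta$. Then $\Pr[f\ge\mathbb Ef+s]\le e^{-2s^2/(n\Delta^2)}$ for all $s\ge0$ [17]. For sums of indicators this is Hoeffding's inequality.
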